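# Sizes of semigraphoids and the golden ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semigraphoids over $n$ elements are counted according to the limiting fraction $\beta\in(0,1)$ of elementary conditional independences they contain. A phase transition occurs at $\beta=1/(2\varphi)$, where $\varphi$ is the golden ratio. Below this value, almost every semigraphoid has nearly all its conditioning sets of one parity. Above it, almost every semigraphoid splits, up to a vanishing fraction of statements, into a part of this kind and a region of complete independence shaped as a lexicographic segment of the cube. The logarithm of the number of semigraphoids is found to second order, and above the transition the second term is given by the Takagi function. For $(2-\sqrt2)/4<\beta<1/(2\varphi)$ the number itself is determined asymptotically.

*Keywords:* semigraphoids, asymptotic enumeration, phase transition, colored graphs, edge isoperimetry.

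## 1. Introduction

Let $\mathcal R$ consist of the couples $(ij|K)$, where $ij$ is a two-element subset of $\widehat n=\{1,\dots,n\}$ and $K\subseteq\widehat n-ij$. There are $N=n(n-1)2^{n-3}$ of them. A set $\mathcal L\subseteq\mathcal R$ is a *semigraphoid* when

$$\{(ij|kL),(ik|L)\}\subseteq\mathcal L\iff\{(ik|jL),(ij|L)\}\subseteq\mathcal L .$$

In his study of inference by this axiom, Matúš [11] met two opposite kinds of semigraphoids. If all conditioning sets in $\mathcal L$ have cardinalities of one parity, the axiom never applies. In $\mathcal R$ itself, everything follows from polynomially many couples.

How many semigraphoids have a given cardinality, and how much inference takes place in a typical one? This paper shows that the answers come from a competition between the two kinds.

Let $S(n,m)$ be the number of semigraphoids over $\widehat n$ with $m$ couples. Throughout, $n\to\infty$ and $m/N\to\beta\in(0,1)$. Put

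$$\varphi=\frac{1+\sqrt5}2,\qquad \beta_0=\frac{2-\sqrt2}4,\qquad \beta_*=\frac1{2\varphi},\qquad \alpha=\max\Big\{0,\frac{\beta-\beta_*}{1-\beta_*}\Big\},$$

so that $\beta_0\approx0.146$ and $\beta_*\approx0.309$. Let $\tau(x)=\sum_{r\geqslant0}2^{-r}\operatorname{dist}(2^rx,\mathbb Z)$ be the Takagi function, which is continuous and nowhere differentiable.

**Theorem 1.**

(i) *If $m\leqslant\beta_*N$ then $\ln S(n,m)=\ln\binom{N/2}m+o(2^n)$.*

(ii) *If $\beta_0<\beta<\beta_*$ then $S(n,m)=(2+o(1))\binom{N/2}m$.*

(iii) *If $m\geqslant\beta_*N$ then*

$$\log_\varphi S(n,m)=N-m-\big(\tau(\alpha)+o(1)\big)\,n2^{n-1}.$$

A family $A\subseteq2^{\widehat n}$ is *lexicographic* if an automorphism of the cube maps it onto the segment $\{K;\ \sum_{k\in K}2^{n-k}<|A|\}$.

**Theorem 2.** *For almost every semigraphoid $\mathcal L$ with $m$ couples there are $p\in\{0,1\}$ and a lexicographic family $A$ of $\lfloor\alpha2^n\rfloor$ sets such that all but $o(N)$ couples satisfy*

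$$K\in A\ \Rightarrow\ (ij|K)\in\mathcal L,\qquad\quad K\notin A,\ \ |K|\not\equiv p\!\!\pmod 2\ \Rightarrow\ (ij|K)\notin\mathcal L .$$

**Theorem 3.** *For almost every semigraphoid with $m$ couples, the smallest generating set has $\big(\min\{\beta,(1-\beta)/\sqrt5\}+o(1)\big)N$ elements.*

The golden ratio enters when a set $\mathcal L$ is given the *weight* $\lambda^{|\mathcal L|}$. The semigraphoids of one parity then weigh $(1+\lambda)^{N/2}$ together, and $\mathcal R$ weighs $\lambda^N$. These agree when $\lambda^2=1+\lambda$. The main tool, developed in Sections 2–4, is an inequality that measures the weight lost by every other local behaviour. Small semigraphoids are counted in Section 5 and large ones in Sections 6 and 7. Section 8 returns to inference.

Semigraphoids correspond to coarsenings of the braid fan [12], and there are 22 and 26424 of them for $n=3$ and $n=4$, see [8]. The parity example of [11] gives at least $2^{N/2}$ in general. Doubly exponential bounds for the subclass of gaussoids are in [1]. We know of no published asymptotics for $S(n,m)$. The closest analogues of (ii) concern anticliques of the cube, counted in [10] and, by weight and size, in [4, 9]. Section 5 follows their division into ground states and defects. Theorem 2 is a counterpart of the Wulff droplet of statistical physics.

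As in [11], unions are written by juxtaposition and elements are identified with singletons. "Almost every" refers to a proportion tending to one, and $n$ is always large. The parameter $\lambda$ satisfies $\lambda_0\leqslant\lambda\leqslant\varphi$ for a fixed $\lambda_0>0$, and

$$\rho=\sqrt{1+\lambda}\geqslant\lambda .$$

Constants $c>0$, and those implied by $O$, may depend on $\lambda_0$ and $\beta$. A function on couples is extended to sets of couples by summation.

## 2. Blocks of the colored graph

The graph $\mathcal G_n$ of [11] has the vertex set $\mathcal R$ and the edges $\{(ij|kL),(ik|L)\}$. The other edge of the same color, $\{(ik|jL),(ij|L)\}$, is the *mate*. A semigraphoid is thus a set of vertices that contains the mate of each edge it contains.

The *level* of $(ij|K)$ is $|K|$. A couple of level $r$ has $2r$ neighbours of level $r-1$ and $2(n-2-r)$ of level $r+1$. Hence $\mathcal G_n$ is $2(n-2)$-regular and bipartite. Its classes $\mathcal E_0$ and $\mathcal E_1$, of even and odd levels, have $N/2$ couples each. The duality $(ij|K)\mapsto(ij|\widehat n-ijK)$ preserves edges and mates.

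For $K\subseteq\widehat n-i$, the *block* $[i|K]$, of level $|K|$, consists of two *sides*,

$$\{(ik|K-k);\ k\in K\}\quad\text{(lower)},\qquad\{(ij|K);\ j\notin iK\}\quad\text{(upper)}.$$

The edges of $\mathcal G_n$ are exactly the pairs of couples on opposite sides of a block, and each edge comes from one block. The couple $(ij|K)$ lies in the four blocks $[i|K]$, $[j|K]$, $[i|jK]$ and $[j|iK]$. For fixed $i$, the blocks $[i|K]$ are the vertices of an $(n-1)$-cube $Q_i$, in which $(ij|K)$ is the edge from $[i|K]$ to $[i|jK]$.

A couple or block is *polar* if its level is outside $[n/4,3n/4]$. There are at most $2^{0.9n}$ of each.

Two facts can be read from the axiom.

**(A)** If $y_1,\dots,y_s$ lie opposite to $x$ in one block, then the mates of the edges $\{x,y_l\}$ are pairwise disjoint and avoid $x$. A semigraphoid containing $y_l$ contains $x$ if and only if it contains the mate of $\{x,y_l\}$.

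**(B)** If $\{x',y'\}$ is the mate of $\{x,y\}$, with $x'$ on the level of $x$, then $x$ and $x'$ have a common neighbour, and together they determine $y$.

We use the edge-isoperimetric theorem [6, 7]. It states that among the subsets $A$ of the $r$-cube of a given size, the lexicographic ones minimize the edge boundary $\partial A$, and it implies

$$|\partial A|\geqslant|A|\log_2(2^r/|A|).\tag{1}$$

The minimum equals $2^r\tau(|A|2^{-r})$. This known formula follows by induction on $r$ from $\tau(1-x)=\tau(x)$ and $2\tau(x/2)=x+\tau(x)$, $0\leqslant x\leqslant1$.

Let $x\geqslant y\geqslant0$ be multiples of $2^{-r}$ with $x+y\leqslant1$. Place nested segments of densities $x$ and $y$ in opposite facets of the $(r+1)$-cube. The theorem gives $\tau(x)+\tau(y)+x-y\geqslant2\tau(\frac{x+y}2)$, that is,

$$\tau(x)+\tau(y)\geqslant\tau(x+y)+2\min\{x,y\}.\tag{2}$$

## 3. Semigraphoids fitting a scheme

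Let $t\geqslant2$. A *scheme* gives a *value* to each side of each block and *marks* some couples on the sides. Every block has one of three forms.

- *Pure:* the values are $0$ and $2$, and there are no marks.
- *Thin:* the values are $\frac12$ and $\frac32$. There are between $1$ and $t-1$ marks, all on the side of value $\frac12$.
- *Thick:* both values are $1$, and each side has $t$ marks.

A semigraphoid *fits* the scheme if it contains all marked couples and meets each side of value at most $\frac12$ only in the couples marked there. Every semigraphoid $\mathcal L$ fits some scheme. Indeed, a block can be made pure if one side misses $\mathcal L$. Otherwise it can be made thin if one side has fewer than $t$ couples of $\mathcal L$, and thick if neither has.

A couple $x$ receives four values from its blocks. Let $v(x)$ be the least of them, and put

$$w(x)=0,\ 0,\ 1,\ \tfrac75,\ 2\qquad\text{for}\qquad v(x)=0,\ \tfrac12,\ 1,\ \tfrac32,\ 2,$$

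respectively. Let $\mathcal D=\{x;\ v(x)=1\}$, and let $h$ be the number of thin blocks.

**Lemma 1.** *For $0<\delta\leqslant1$, summation over the semigraphoids fitting a scheme gives*

$$\sum_{\mathcal L}\lambda^{|\mathcal L|}\rho^{(1-\delta)|\mathcal D\setminus\mathcal L|}\leqslant\rho^{w(\mathcal R)+th}\exp\big(|\mathcal D|\rho^{-\delta t}\big).$$

*Proof.* All these semigraphoids contain the same couples with $v\leqslant\frac12$. There are at most $th$ of them, and they contribute a factor at most $\rho^{th}$.

For couples with $v\geqslant1$, write $x\preceq y$ if every fitting semigraphoid that contains $x$ contains $y$. This preorder divides them into classes. Call a class *forced* if its presence in a fitting semigraphoid is a function of the presence of the classes strictly above it, and *free* otherwise. A fitting semigraphoid is determined by the free classes it contains.

Let $x$ lie in a free class $C$, and let $y$ be marked opposite to $x$ in a block. By (A), $x$ is present exactly when both couples of the mate of $\{x,y\}$ are. Each of these two either has $v\leqslant\frac12$ or is $\succeq x$. If neither belonged to $C$, the class would be forced. So $C$ meets the mate. By the disjointness in (A), a free class has more than $t$ elements if it meets $\mathcal D$, and at least two if it contains a couple with $v=\frac32$.

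A class $C$ contributes $\lambda^{|C|}$ when present and $\rho^{(1-\delta)|C\cap\mathcal D|}$ when absent. Apart from the factor $\rho^{th}$, the sum is therefore bounded by a product over the classes. In it a forced class is represented by the larger of these two numbers and a free class by their sum.

- A forced class gives at most $\rho^{|C|}\leqslant\rho^{w(C)}$.
- A free class meeting $\mathcal D$ gives at most $\rho^{|C|}(1+\rho^{-\delta t})$.
- A free singleton has $v=2$ and gives $1+\lambda=\rho^{w(C)}$.
- Any other free class gives $1+\lambda^{|C|}\leqslant(1+\lambda^2)^{|C|/2}\leqslant\rho^{7|C|/5}\leqslant\rho^{w(C)}$.

The last line uses $1+\lambda^2\leqslant(1+\lambda)^{7/5}$. This is clear for $\lambda\leqslant1$. On $[1,\varphi]$ the ratio of the left side to the right side increases, and at $\varphi$ it is below $0.95$. ∎

Each pure block has a *phase* $p\in\{0,1\}$, the parity of the levels to which it gives the value $2$. Thick blocks have the phase $*$, and thin blocks have none. A couple is *frustrated* unless its four blocks have one and the same phase, or equivalently unless its four values are equal integers. Let $f$ be the number of frustrated couples.

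The two values of a block add up to $2$. So $w(x)+w(y)\leqslant2$ on every edge, and by regularity

$$N-w(\mathcal R)=\frac1{2(n-2)}\sum_{\{x,y\}\in\mathcal G_n}\big(2-w(x)-w(y)\big)\geqslant0.\tag{3}$$

Each summand is the amount by which the values of $x$ and $y$ in their common block exceed $w(x)$ and $w(y)$. A frustrated couple $x$ has a value at least $w(x)+\frac1{10}$ in some block. If $x$ is not polar, it has at least $n/5$ neighbours in that block. Hence

$$N-w(\mathcal R)\geqslant(f-2^{0.9n})/100.\tag{4}$$

## 4. A weighted count of all semigraphoids

Put $t=\lceil n^{1/4}\rceil$, $\delta=1/\ln n$ and $\eta=2^{n-n^{1/5}}$. For each semigraphoid $\mathcal L$ fix the values of a scheme that it fits. Define

$$g=|\mathcal D\setminus\mathcal L|,\qquad\Phi=f+g,\qquad\Lambda=N-w(\mathcal R)+g .$$

The number $\Lambda=\Lambda(\mathcal L)$ is the *deficit* of $\mathcal L$. By (3) and (4),

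$$g\leqslant\Lambda,\qquad\Phi\leqslant100\Lambda+2^{0.9n}.\tag{5}$$

**Proposition.** *Summation over all semigraphoids gives*

$$\sum_{\mathcal L}\lambda^{|\mathcal L|}\rho^{(1-2\delta)\Lambda(\mathcal L)}\leqslant\rho^Ne^{\eta}.$$

*Proof.* The marks in the thick blocks remain to be chosen. A linear order of $\widehat n$ orders each side of $[i|K]$, according to the element paired with $i$. On each side of a thick block mark the first $t$ couples of $\mathcal L$. Call the block *standard* if these are the first $t$ couples of its sides.

Under a random order, a nonpolar thick block with $s$ couples outside $\mathcal L$ is nonstandard with probability at most $5st/n$. A couple outside $\mathcal L$ in a thick block is frustrated or belongs to $\mathcal D\setminus\mathcal L$. So some order, which we fix for $\mathcal L$, leaves at most $20t\Phi/n$ nonpolar thick blocks nonstandard.

Call a block *exceptional* if it is polar, or thick and nonstandard, or contains at least $n/10$ frustrated couples. The last case includes all thin blocks. The number $b$ of exceptional blocks satisfies

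$$h\leqslant b\leqslant2^{0.9n}+O(t\Phi/n).$$

A nonexceptional block $[i|K]$ has the same phase as the majority of the blocks $[i|K-k]$, $k\in K$, because $|K|\geqslant n/4$. Its phase and the order determine its values and marks. By induction on the level, the whole scheme is determined by the order and the data on the exceptional blocks. (Reconstruction by majority was used for Boolean functions of low sensitivity in [5].)

A block has at most $5n^{2t}$ possible data. Hence the sum of $\exp(-n^{1/3}b)$ over all occurring pairs of an order and a scheme is at most

$$n!\,\big(1+5n^{2t}e^{-n^{1/3}}\big)^{n2^{n-1}}=e^{o(\eta)}.$$

Also $N\rho^{-\delta t}=o(\eta)$. Lemma 1 now yields

$$\sum_{\mathcal L}\lambda^{|\mathcal L|}\rho^{\Lambda-\delta g-th}\exp(-n^{1/3}b)\leqslant\rho^Ne^{o(\eta)}.$$

By (5), $\delta g\leqslant\delta\Lambda$ and $th+n^{1/3}b=O(n^{-5/12}\Lambda)+o(\eta)$. The assertion follows. ∎

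Unless stated otherwise, $\lambda$ is from now on given by

$$\frac\lambda{1+\lambda}=\theta:=\min\Big\{\frac{2m}N,\frac1\varphi\Big\}.$$

Thus $\lambda=\rho=\varphi$ when $m\geqslant\beta_*N$.

## 5. Small semigraphoids

Let $m\leqslant\beta_*N$. All subsets of $\mathcal E_0$ are semigraphoids, so Stirling's formula gives

$$S(n,m)\lambda^m\geqslant\binom{N/2}m\lambda^m\geqslant c\,\rho^N/\sqrt N.\tag{6}$$

The Proposition bounds the left side by $\rho^Ne^\eta$. This proves Theorem 1(i).

For (ii), assume $\beta_0<\beta<\beta_*$, so that $(1+\lambda)^2$ has a limit greater than $2$. By the Proposition and (6), almost every semigraphoid with $m$ couples has $\Lambda\leqslant n\eta$, and so $\Phi=O(n\eta)$.

For such a semigraphoid, partition the vertices of $Q_i$ by phase, with the thin blocks as a fourth part. By (1), all but $2\Phi$ vertices lie in one part. This part is not the thin one, since all couples of a thin block are frustrated. Two cubes $Q_i$ and $Q_j$ share $2^{n-2}$ couples, so their prevailing phases agree. The common phase cannot be $*$, for then $m=N-o(N)$. Consequently, for some $p\in\{0,1\}$,

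$$|\mathcal L\setminus\mathcal E_p|\leqslant2n^2\Phi\leqslant2^{n-3-n^{1/6}}.\tag{7}$$

Fix $p$, and call a subset of $\mathcal E_{1-p}$ *small* if its size is at most the right side of (7). For a nonempty small set $\mathcal X$, let $\mathcal Y$ be its neighbourhood and $B$ the set of blocks meeting $\mathcal X$. Let $\overline{\mathcal X}$ consist of the couples of $\mathcal E_{1-p}$ with all four blocks in $B$. Then $\mathcal Y$ is the union of the $\mathcal E_p$-sides of the blocks in $B$, and it is also the neighbourhood of $\overline{\mathcal X}$. The number $\Delta=|\mathcal Y|-|\overline{\mathcal X}|\geqslant0$ depends only on $B$.

**Lemma 2.** *If $\mathcal X$ is small and $|\mathcal X|>n^{1/3}$, then $\Delta\geqslant cn^{1/6}(|B|+n)$.*

*Proof.* Exactly $2(n-2)\Delta$ edges leave $\mathcal T=\overline{\mathcal X}\cup\mathcal Y$. Let $\gamma_r$ of them join the levels $r$ and $r+1$, and let $\mathcal T$ have $z_r$ couples of level $r$. Then $z_r\leqslant n|B|$ and

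$$2(n-2-r)z_r\leqslant2(r+1)z_{r+1}+\gamma_r .$$

So $z_r\leqslant z_{r+1}/2+\gamma_r/n$ for $r\leqslant0.33n$. Iteration and duality show that $\mathcal T$ has $O(\zeta)$ couples with levels outside $[0.3n,0.7n]$, where $\zeta=\Delta+|B|$.

It follows that $O(\zeta/s)$ polar blocks of $B$ have an $\mathcal E_p$-side of size at least $s$. Consider a block of $B$ whose $\mathcal E_p$-side is smaller than $\sqrt n$. Up to duality, it has level $r<\sqrt n$ and shares a couple of $\mathcal X$ with a block of level $r+1$. The latter block has an $\mathcal E_p$-side of size at least $n/2$ and at most $r+1$ couples of $\mathcal X$. There are thus $O(\sqrt n\cdot\zeta/n)$ blocks of the former kind. Altogether $B$ has $O(\zeta/\sqrt n)$ polar blocks.

Let $B'$ be the set of nonpolar blocks of $B$, and put $\ell=\log_2(2^{n-1}/|B|)\geqslant n^{1/6}$. By (1), at least $\ell|B'|$ edges of the cubes $Q_i$ leave $B'$. At both ends of such an edge, both sides have at least $n/5$ couples. So these edges reach $O(\zeta/n)$ polar blocks of $B$, which accounts for $O(\zeta)$ of them.

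Each remaining cube edge is a couple with one block in $B$ and another outside $B$. If it lies in $\mathcal E_p$, it belongs to $\mathcal Y$ and its neighbours in the second block are outside $\overline{\mathcal X}$. Otherwise it lies outside $\overline{\mathcal X}$ and its neighbours in the first block belong to $\mathcal Y$. In both cases it is incident with at least $n/5$ edges leaving $\mathcal T$, so there are $O(\Delta)$ such couples. Hence $|B'|=O(\zeta/\ell)$.

Together these bounds give $|B|=O(\zeta n^{-1/6})$. Therefore $\zeta=O(\Delta)$ and $\Delta\geqslant cn^{1/6}|B|$, which suffices when $|B|\geqslant n$.

If $|B|<n$ then $\ell\geqslant n/2$, and $|\mathcal Y|\leqslant O(\zeta)+n|B'|=O(\Delta)$. Each couple of $\mathcal X$ is the only common couple of two blocks whose $\mathcal E_p$-sides have size at least $(n-2)/2$. So there are at least $\sqrt{|\mathcal X|}$ such blocks, and $|\mathcal Y|\geqslant n^{1/6}(n-2)/8$. ∎

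Call two couples *linked* if they have a common neighbour. A *defect* is a semigraphoid $\mathcal M$ such that $\mathcal X=\mathcal M\setminus\mathcal E_p$ is nonempty, small and connected by links, and $\mathcal M\subseteq\mathcal X\cup\mathcal Y$.

**Lemma 3.** *The sum $\Xi=\sum_{\mathcal M}\lambda^{|\mathcal M|}(1+\lambda)^{-|\mathcal Y|}$ over all defects tends to zero.*

*Proof.* In a graph of maximum degree $d$, a vertex lies in at most $d^{2s}$ connected sets of size $s$, as one sees by walking around a spanning tree.

First let $|\mathcal X|\leqslant n^{1/3}$. There are $2^ne^{o(n)}$ choices of $\mathcal X$. By (B), $\mathcal M\cap\mathcal Y$ lies in a set of at most $|\mathcal X|^2$ couples determined by $\mathcal X$. Since $|\mathcal Y|\geqslant2(n-2)$, these defects contribute at most $2^n(1+\lambda)^{-2n}e^{o(n)}=o(1)$.

For a larger defect, use schemes with $t$ replaced by $\lceil\ln^2n\rceil$. The defect fits one in which all blocks outside $B$ are pure of phase $p$. No block of $B$ can have that phase. So $w\leqslant\frac75$ on $\mathcal Y$ and $w=0$ on $\mathcal E_{1-p}\setminus\overline{\mathcal X}$. By (3), $w(\mathcal R)\leqslant N-\frac35\Delta$.

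Adding any subset of $\mathcal E_p\setminus\mathcal Y$ to the defect gives a semigraphoid that fits the same scheme. By Lemma 1 with $\delta=1$, the defects with a given $B$ and a given scheme contribute at most $\rho^{-3\Delta/5}\exp O(|B|\ln^2n)$ to $\Xi$.

The set $B$ is connected in the graph joining blocks that share a couple, whose degrees are below $3n$. Hence $B$ and the scheme can be chosen in at most $n2^n\exp O(s\ln^3n)$ ways with $|B|=s$. By Lemma 2 the total contribution is at most

$$\sum_{s\geqslant1}n2^n\exp\big(O(s\ln^3n)-cn^{1/6}(s+n)\big)=o(1).\qquad∎$$

Let $\mathcal L\setminus\mathcal E_p$ be small and nonempty. Its components $\mathcal X_l$ under links have disjoint neighbourhoods $\mathcal Y_l$. By (B), each $\mathcal L\cap(\mathcal X_l\cup\mathcal Y_l)$ is a defect. The rest of $\mathcal L$ is a subset of $\mathcal E_p\setminus\bigcup\mathcal Y_l$, a set of $N'=N/2-o(N)$ couples. The subsets of any one prescribed size have total weight $O((1+\lambda)^{N'}/\sqrt N)$.

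Summing over collections of defects, the semigraphoids of this kind with $m$ couples weigh

$$O(\rho^N/\sqrt N)\,(e^\Xi-1)=o(\rho^N/\sqrt N).$$

By (6), almost every semigraphoid with $m$ couples lies in $\mathcal E_0$ or in $\mathcal E_1$. This proves Theorem 1(ii).

The constant $\beta_0$ cannot be lowered. The anticliques of size $m$ with exactly one couple in $\mathcal E_1$ number $\binom{N/2}m2^n(1-2\beta)^{2n}e^{o(n)}$, and $2(1-2\beta)^2>1$ for $\beta<\beta_0$.

Summation over $m$ shows that there are $(2+o(1))2^{N/2}$ semigraphoids in all. Indeed, (ii) holds along every sequence, hence uniformly for $0.24\leqslant m/N\leqslant0.26$. The other sizes are negligible by the Proposition with $\lambda=12/13$ and $\lambda=13/12$.

## 6. A family of large semigraphoids

Let $m\geqslant\beta_*N$, and put $\alpha_n=(m/N-\beta_*)/(1-\beta_*)$. The segment

$$A=\Big\{K;\ \sum_{k\in K}2^{n-k}<\lfloor\alpha_n2^n\rfloor\Big\}$$

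is closed under subsets, and $|\partial A|=(\tau(\alpha)+o(1))2^n$.

Following [8], regard $(ij|K)$ as the square of the $n$-cube with corners $K,iK,jK,ijK$. Call it *inner* if all its corners are in $A$, and *outer* if none is. Every other square has at least two edges in $\partial A$, and each edge lies in $n-1$ squares. So the number $M$ of the other squares satisfies

$$M\leqslant(\tau(\alpha)+o(1))\,n2^{n-1}.$$

Let $\mathcal C$ be the set of inner couples. Counting corners gives $|\mathcal C|=\alpha_nN+O(n2^n)$. Choose a set $\mathcal P$ of $\lceil(N-|\mathcal C|-M)/2\rceil$ outer couples of one parity.

If $(ij|kL)$ and $(ik|L)$ are inner, then $ijkL\in A$, and so both couples of the mate are inner. Adjacent couples share a corner, so no edge joins $\mathcal C$ to $\mathcal P$. Hence the union of $\mathcal C$ with any subset of $\mathcal P$ is a semigraphoid.

To obtain $m$ couples, the subset must have $k=m-|\mathcal C|=|\mathcal P|/\varphi+O(n2^n)$ elements. As $\beta<1$, the size of $\mathcal P$ is of order $N$. Stirling's formula and $\varphi/(1+\varphi)=1/\varphi$ give

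$$\binom{|\mathcal P|}k\varphi^k\geqslant(1+\varphi)^{|\mathcal P|}e^{-O(2^n)}=\varphi^{2|\mathcal P|}e^{-O(2^n)}.$$

Since $|\mathcal C|+2|\mathcal P|\geqslant N-M$, it follows that

$$S(n,m)\lambda^m\geqslant\rho^{\,N-(\tau(\alpha)+o(1))n2^{n-1}}.\tag{8}$$

This is the lower bound in Theorem 1(iii). By (6), inequality (8) holds for $m\leqslant\beta_*N$ as well.

## 7. Boundaries between phases

Here $\beta\in(0,1)$ is arbitrary. By (8), $\tau\leqslant1$ and the Proposition, almost every semigraphoid with $m$ couples has $\Lambda\leqslant2n2^n$, and thus $\Phi=O(n2^n)$. Only these semigraphoids are considered below.

Choose an element $i$ that occurs in the pairs of only $O(2^n)$ frustrated couples. Define $\pi\colon2^{\widehat n}\to\{0,1,*\}$ by letting $\pi(K)$ be the phase of $[i|K-i]$, or $0$ if that block is thin. Then:

**(a)** only $O(2^n)$ edges of the $n$-cube join sets with different $\pi$;

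**(b)** all but $O(2^n)$ blocks $[j|K]$ have the phase $\pi(K)$.

Indeed, for $j\ne i$, either $\pi(K)\neq\pi(jK)$ or a failure at $[j|K]$ makes the couple $(ij|K-i)$ frustrated.

Let $a_0,a_1,a_*$ be the densities of the three values of $\pi$, and put

$$\mathcal C=\{(jk|K);\ \pi(K)=*\},\qquad\mathcal P=\{(jk|K);\ \pi(K)=|K|\bmod2\}.$$

All but $o(2^n)$ sets have size $n/2+o(n)$. By (a), $\pi$ changes along only $o(2^n)$ edges of some direction, so each of its values is almost equally divided between even and odd sets. Hence

$$|\mathcal C|=a_*N+o(N),\qquad|\mathcal P|=(1-a_*)N/2+o(N).$$

By (b) and $\Phi=o(N)$, the inclusions $\mathcal C\subseteq\mathcal L\subseteq\mathcal C\cup\mathcal P$ hold up to $o(N)$ couples.

There are $e^{o(N)}$ choices of $\pi$ and of these exceptions. By Hoeffding's inequality, for fixed $\varepsilon>0$ the semigraphoids with $\big||\mathcal L\cap\mathcal P|-\theta|\mathcal P|\big|>\varepsilon N$ weigh at most $\rho^Ne^{-2\varepsilon^2N+o(N)}$. This is negligible against (8). So almost every $\mathcal L$ satisfies $\beta=a_*+(1-a_*)\theta/2+o(1)$, that is,

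$$a_*=\alpha+o(1).\tag{9}$$

For $J\subseteq\widehat n$, let $b_J$ count the cube edges $\{K,aK\}$ with $a\in J$ and $\pi(K)\neq\pi(aK)$.

**Lemma 4.** *If $|J|$ is bounded then $\Lambda\geqslant\frac n2\,b_J-o(n2^n)$.*

*Proof.* Let $u$ agree with $w$, except that $u=0$ on $\mathcal D\setminus\mathcal L$. Then $\Lambda=\sum_x(1-u(x))$, and $u(x)+u(y)\leqslant2$ on every edge.

The couples whose pair avoids $J$ induce a regular subgraph of $\mathcal G_n$. As in (3), their contribution to $\Lambda$ is nonnegative. Only $O(2^n)$ couples have their pair inside $J$. It remains to consider $\mathcal R_a=\{(aj|K);\ j\notin J\}$ for $a\in J$.

The edges $\{(ak|K),(aj|kK)\}$ with $j,k\notin J$ form a regular graph of degree $s=n-|J|-1$ on $\mathcal R_a$. So the contribution of $\mathcal R_a$ is at least $2/s$ times the number of these edges with $u=0$ at both ends.

Let $\mathcal U$ consist of the couples $(aj|K)\in\mathcal R_a$ with $\pi(K)\neq\pi(aK)$. Then $|\mathcal U|=\frac n2b_{\{a\}}+o(n2^n)$. If an edge of the above form leaves $\mathcal U$, then $\pi(K)\ne\pi(kK)$ or $\pi(aK)\neq\pi(akK)$. By (a), there are $O(n2^n)$ such edges. It therefore suffices to show that $u$ vanishes on all but $o(n2^n)$ couples of $\mathcal U$.

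Discard $x=(aj|K)$ if $[j|K]$ or $[j|aK]$ is an exception to (b) or contains at least $t$ frustrated couples. There are $O(2^n+\Phi/t)=o(n2^n)$ such blocks, and each causes at most one couple to be discarded. For every remaining $x\in\mathcal U$ the two blocks have different phases. If both are pure, one of them gives $x$ the value $0$, and $u(x)=0$.

Otherwise, up to duality, $[j|K]$ is thick and $[j|aK]$ is pure. Suppose $x\in\mathcal L$. For each of the $t$ marked couples $(jk|K-k)$, the axiom puts $(aj|K-k)$ and $(jk|aK-k)$ into $\mathcal L$. These lie on opposite sides of $[j|aK-k]$, so that block is not pure. Hence the $t$ couples $(jk|aK-k)$ of $[j|aK]$ are frustrated, a contradiction. Thus $x\notin\mathcal L$, and $v(x)\leqslant1$ gives $u(x)=0$. ∎

Two results on subsets $A$ of the $r$-cube are needed.

- *Friedgut* [3]: for all $I,\varepsilon>0$ there is $k$, independent of $r$, such that $|\partial A|\leqslant I2^r$ implies that $A$ differs in at most $\varepsilon2^r$ points from a set depending on at most $k$ coordinates.
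- *Ellis, Keller and Lifshitz* [2]: if $|\partial A|$ exceeds the minimum for its size by $l$, then $A$ differs in at most $Cl$ points from a lexicographic family, where $C$ is an absolute constant.

Fix $\varepsilon>0$. By (a) and Friedgut's theorem, $\pi$ differs on at most $\varepsilon2^n$ sets from a function $\pi'$ of $K\cap J$, with $|J|$ bounded in terms of $\varepsilon$.

For $Z\subseteq\widehat n-J$, let $\pi_Z(K)=\pi(KZ)$, $K\subseteq J$. Let $a_0(Z),a_1(Z),a_*(Z)$ be the densities of its values. On average over $Z$, each differs from the corresponding density of $\pi$ by at most $2\varepsilon$. Write the size of the boundary of $\{\pi_Z=*\}$ as $2^{|J|}\big(\tau(a_*(Z))+\xi(Z)\big)$, where $\xi(Z)\geqslant0$.

The number of edges along which $\pi_Z$ changes is half the sum of the three boundaries. By the isoperimetric theorem and (2), it is at least

$$2^{|J|}\Big(\tau(a_*(Z))+\min\{a_0(Z),a_1(Z)\}+\tfrac12\xi(Z)\Big).$$

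Sum this over $Z$, and use Lemma 4, (9) and the uniform continuity of $\tau$. With $\bar\xi$ denoting the mean of $\xi(Z)$, the result is

$$\frac{\Lambda}{n2^{n-1}}\geqslant\tau(\alpha)+\min\{a_0,a_1\}+\tfrac12\bar\xi-\omega(\varepsilon)-o(1),\tag{10}$$

where $\omega$ depends only on $\tau$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

*Proof of Theorem 1(iii).* As $\varepsilon$ is arbitrary, (10) shows that almost every semigraphoid with $m$ couples has $\Lambda\geqslant(\tau(\alpha)-o(1))n2^{n-1}$. The Proposition, with $\lambda=\rho=\varphi$, then gives

$$S(n,m)\varphi^m\leqslant\varphi^{\,N-(\tau(\alpha)-o(1))n2^{n-1}},$$

which matches (8). ∎

*Proof of Theorem 2.* By (8) and the Proposition, almost every $\mathcal L$ also has $\Lambda\leqslant(\tau(\alpha)+o(1))n2^{n-1}$. By (10), both $\min\{a_0,a_1\}$ and $\bar\xi$ are then at most $2\omega(\varepsilon)+o(1)$.

For some $Z$, the sum of $\xi(Z)$ and the relative distance of $\pi_Z$ from $\pi'$ is at most $\bar\xi+\varepsilon$. By [2], the set $\{\pi_Z=*\}$ is within relative distance $C\xi(Z)$ of a lexicographic family $A_J\subseteq2^J$. The family $\{K;\ K\cap J\in A_J\}$ is lexicographic in the $n$-cube. Its relative distance from $\{\pi=*\}$ is $O(\varepsilon+\omega(\varepsilon))+o(1)$.

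By (9), the same estimate holds after this segment is lengthened or shortened to $\lfloor\alpha2^n\rfloor$ sets. Call the result $A$, and choose $p$ with $a_p\geqslant a_{1-p}$. Since $\mathcal C\subseteq\mathcal L\subseteq\mathcal C\cup\mathcal P$ up to $o(N)$ couples, the two implications fail for $O(\varepsilon+\omega(\varepsilon))N+o(N)$ couples. Now let $\varepsilon\to0$. ∎

## 8. Inference in typical semigraphoids

*Proof of Theorem 3.* Let $\mathcal L$ have $m$ couples and satisfy $\Phi=O(n2^n)$ and (9). By (b), $|\mathcal L\cap\mathcal D|=\alpha N+o(N)$. Therefore

$$|\mathcal L\setminus\mathcal D|=(\beta-\alpha+o(1))N,\qquad\beta-\alpha=\min\{\beta,(1-\beta)/\sqrt5\}.$$

An unfrustrated couple of $\mathcal L\setminus\mathcal D$ has all four values equal to $2$, so it has no neighbour in $\mathcal L$. The axiom infers only endpoints of edges within $\mathcal L$. Such a couple thus belongs to every generating set, which gives the lower bound.

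For the upper bound, select each couple of $\mathcal L$ independently with probability $t^{-1/3}$. By (A), each $x\in\mathcal L\cap\mathcal D$ follows from any one of $t$ disjoint edges within $\mathcal L$. The probability that none of these edges has both ends selected is $(1-t^{-2/3})^t=o(1)$. So some selection of $o(N)$ couples infers all but $o(N)$ couples of $\mathcal L\cap\mathcal D$. Adding the uninferred couples and $\mathcal L\setminus\mathcal D$ produces a generating set of the required size. ∎

The generating set just constructed has length of inference at most one, in the sense of [11]. Hence, although inference can be exponentially long, almost every semigraphoid of a given density $\beta\in(0,1)$ is reached in a single step from a generating set of asymptotically least size.
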